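# Exact Signal Thresholds for Grouped Variable Selection with $k$-FWER and FDP Control under Ultra-High-Dimensional Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepdown versions of group SLOPE aim to control the group $k$-familywise error rate (g$k$-FWER) and the group false discovery proportion (gFDP), but their calibration for non-orthogonal designs is heuristic. We determine the signal strength that any valid procedure needs. There are $m$ groups of equal size $l$, the noise is Gaussian with known variance, and error control is required for the observed design and every coefficient vector with at most $s$ nonzero groups, where $s$ is given.

For Gaussian designs with $\log s=o(\log m)$, and under stated growth conditions, we identify an explicit radius $B\asymp s\sqrt{(l+\log m)\log m/n}$. Undetectable groups can imitate any fixed mean shift asymptotically shorter than $B$, and a suitable estimator has bias at most $(1+o(1))B$. Consequently, the exact threshold for full power under g$k$-FWER control is $\max\{A_0,B/\sqrt k\}$, where $A_0$ is the orthogonal threshold. For gFDP control with tolerance $\gamma$ and $r$ signals, the threshold for nontrivial power at levels $\alpha\le1/4$ is $(1+\gamma^{-1/2})B/\sqrt r$ whenever this is much larger than $A_0$. The rules attaining these thresholds are valid in finite samples for every design, but require a combinatorial search. For a single coefficient, a polynomial-time estimator attains the optimal bias up to a factor arbitrarily close to one.

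## 1 Introduction

Predictors often come in groups, such as the measurements of one brain region or the variants in one gene. An analyst who reports a list of groups usually wants a guarantee about that particular list. The $k$-FWER and FDP criteria of Lehmann and Romano [5] provide one by bounding the probability of too many false selections.

Zhang et al. [1], building on [2–4], insert the Lehmann–Romano critical values into the group SLOPE penalty. They state guarantees for orthogonal designs and propose a heuristic adjustment for Gaussian designs. This leaves open how much power valid error control must cost when the variables outnumber the observations, and how the cost depends on the error tolerance and the group size.

We answer these questions, including the leading constants, for Gaussian designs with $\log s=o(\log m)$. The cost is caused by groups that are individually too weak to detect but jointly imitate a strong group. Table 1 compares the available guarantees.

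**Table 1.** Error control for variable selection.

| Method | Criterion | Design | Guarantee |
|---|---|---|---|
| Stepdown (group) SLOPE [1, 2] | g$k$-FWER, gFDP | orthogonal | finite sample |
| SLOPE [6] | FDR | Gaussian, $s^2\log m=o(n)$ | asymptotic |
| Debiased Lasso [10] | FDR | sub-Gaussian, $s=o(\sqrt n/\log^2m)$ | asymptotic |
| Knockoffs [7] | $k$-FWER | full column rank | finite sample |
| This paper | g$k$-FWER, gFDP | arbitrary, $s$ given | finite sample |

The contributions are as follows. Finite-sample validity holds for every design. All other statements assume a Gaussian design, condition (A) of Section 3, and the restrictions on $k$ and $r$ given in the theorems.

- *The exact size of the unavoidable bias.* We construct a confidence set whose bias radius is at most $(1+o(1))B$, and show that weak groups can imitate any fixed shift of length $(1-\varepsilon)B$ (Theorems 2 and 3).
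- *Exact thresholds for g$k$-FWER and gFDP control.* We give valid rules and matching lower bounds for all procedures (Theorems 1, 4 and 5). The gFDP bounds match when the bias dominates the noise. For g$k$-FWER, the orthogonal threshold is attainable exactly above a critical sample size $n^*$, where
$$n^*\sim\frac{s^2\log m}{2k}\quad(l\ll\log m),\qquad n^*\sim\frac{s^2\sqrt{l\log m}}{k}\quad(l\gg\log m).$$
- *The optimal dependence on group size.* A single coefficient can be estimated at the parametric rate if $s^2(l+\log m)\log m=o(n)$, and cannot if the ratio of the two sides diverges (Theorem 6). For large groups, this improves the sample size required for the debiased group Lasso by a factor of order $l/\log m$.

## 2 Related Work

**SLOPE and controlled selection.** SLOPE [3] and group SLOPE [4] control the FDR under orthogonality. Kos and Bogdan [6] and Javanmard and Javadi [10] obtain asymptotic FDR control for random designs with sparsity below $\sqrt n$. Janson and Su [7] control the $k$-FWER for full-rank designs, and Sengupta and Janson [8] use sparsity to increase the power of FWER procedures in the linear model. Model-X knockoffs [9] allow many more variables than observations, but their guarantee averages over the design. We require validity for the observed design, as in the orthogonal theorems of [1].

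**Limits of debiasing.** Debiased estimators originate in [11]. For $l=1$ and a random design with unknown covariance, Cai and Guo [12] show that the optimal interval length has order $1+s\log m/\sqrt n$ in our scaling. Their result is the closest precedent for ours. It does not identify the constant or treat groups or selection errors. For groups, the guarantee of Mitra and Zhang [13] requires essentially $s(l+\log m)=o(\sqrt n)$. Chen et al. [14] prove that support recovery needs order $s^2$ observations when both the signal and the noise may depend on the design. Our noise is independent of the design.

**Techniques.** Our confidence set adds a constraint to that of the Dantzig selector [15]. The added constraint is related to the change-in-estimate criterion for confounders [16]. We split the response by adding Gaussian noise, as in [17]. The lower bound uses soft covering [18]. That a sparse regression mixture can be close to a Gaussian law is also central to [19].

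## 3 Preliminaries

### 3.1 Problem Formulation

We observe
$$y=\sum_{g=1}^mX_g\beta_g+\xi,\qquad \xi\sim N(0,I_n),$$
where each $X_g\in\mathbb R^{n\times l}$ has rank $l$. Let $P_g$ be the projection onto the span of $X_g$. A subscript $-g$ deletes group $g$, and supports are sets of groups. Let $\Theta_s$ be the set of vectors with at most $s$ nonzero groups. Let $H$ be $X^TX$ with its diagonal blocks set to zero.

A procedure returns a possibly randomized set $\hat S$ of groups, of which $V$ have $\beta_g=0$. Fix $\alpha,\gamma\in(0,1)$. For a given $X$, the procedure is *g$k$-FWER valid* or *gFDP valid* if, respectively,
$$\sup_{\beta\in\Theta_s}\mathbb P_\beta(V\ge k)\le\alpha\qquad\text{or}\qquad\sup_{\beta\in\Theta_s}\mathbb P_\beta(V>\gamma|\hat S|)\le\alpha .$$

Its *power against $r$ signals of size $A$* is the infimum of $\mathbb E_\beta|\hat S\cap Q|/r$. The infimum is over all sets $Q$ of $r$ groups and all $\beta\in\Theta_s$ with $\|\beta_g\|\ge A$ for $g\in Q$. The other nonzero groups are arbitrary. Let $\Pi_k(A)$ and $\Pi_F(A)$ be the suprema of this power over the two classes of valid procedures. Both depend on $X$ and are nondecreasing in $A$.

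### 3.2 Gaussian Design and Critical Constants

Write $L=\log m$ and $\omega=1+l/L$. Our asymptotic results assume the following.

> **(A)** The entries of $X$ are independent $N(0,1/n)$, and
> $$s\to\infty,\qquad\log s=o(L),\qquad\omega=o(s),\qquad\omega^2sL=o(n).$$

When $l=O(\log m)$, the last condition is the usual $s\log m=o(n)$.

Let $J(a)=\frac12\{a-l\log(1+a/l)\}$ for $a\ge0$. This function is convex and increasing, with $J(0)=0$. Define $A_0,\zeta,\psi$ and $B$ by
$$J(A_0^2)=L,\qquad J(\zeta)+\frac\zeta2=L,\qquad\psi=\sqrt{\zeta(\zeta+l)},\qquad B=\frac{s\psi}{\sqrt n}.\tag{1}$$
The inequalities $J(a)\le\min\{a/2,a^2/(4l)\}$ and $1+2x+2x^2\le e^{2x}$ for $x\ge0$ give
$$L\le\zeta\le2L,\qquad2\max\{L,\sqrt{lL}\}\le A_0^2\le2L+2\sqrt{lL}.\tag{2}$$
In particular, $\psi\asymp A_0^2\asymp L\sqrt\omega$. The constant $A_0$ is the asymptotic signal size needed by Bonferroni's rule under an orthogonal design.

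### 3.3 Gaussian Estimates

**Lemma 1.**

(a) For $a\ge0$, $\mathbb P(\chi_l^2\ge l+a)\le e^{-J(a)}$.

(b) If $Z$ is $\chi_l^2$ with noncentrality $\Lambda$, then each of the following events has probability at most $e^{-x}$:
$$Z\ge l+\Lambda+2\sqrt{(l+2\Lambda)x}+2x,\qquad Z\le l+\Lambda-2\sqrt{(l+2\Lambda)x}.$$

(c) Under (A), uniformly over $0\le a\le A_0^2$,
$$\mathbb P\big(\sqrt{l+a}\le\chi_l\le\sqrt{l+a}+1/s\big)\ge e^{-J(a)-o(L)}.$$

*Proof.* Part (a) is Chernoff's bound, and (b) is [20, Lemma 8.1]. By Stirling's formula, the density of $\chi_l$ at $t\ge\sqrt l$ is at least a constant times $(\sqrt l/t)e^{-J(t^2-l)}$. On the interval in (c), (2) gives $t-\sqrt l\le\sqrt{2L}+1$. The derivative of $J(t^2-l)$ is $t-l/t\le2(t-\sqrt l)$. The logarithm of the probability is therefore at least $-J(a)-\log s-O(\sqrt L)$. ∎

**Lemma 2.** Under (A), with probability tending to one, every set $I$ of at most $3s$ groups satisfies
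$$\|X_I^TX_I-\mathrm{Id}\|\le\delta,\qquad\|H_{II}\|\le\delta,\qquad\delta=c_0\sqrt{s\omega L/n},\tag{3}$$
where $c_0$ is an absolute constant.

*Proof.* For $|I|=3s$, the singular values of $X_I$ lie within $(\sqrt{3sl}+t)/\sqrt n$ of one, except with probability $2e^{-t^2/2}$ [21, Theorem II.13]. Take $t=\sqrt{8sL}$ and sum over at most $m^{3s}$ sets. Deleting the diagonal blocks at most doubles the operator norm. ∎

We will repeatedly use two consequences of (A):
$$B\asymp\delta\sqrt{sL},\qquad\delta\sqrt\omega\to0.\tag{4}$$

## 4 Methodology

We first construct rules that are valid for every design. We then bound their bias under (A), prove that this bias is unavoidable, and derive the thresholds.

### 4.1 General Design

Omitting group $g$ biases the estimate of a contrast $\langle u,\beta\rangle$ by approximately $\langle(Hu)_g,\beta_g\rangle$. We therefore test these inner products directly.

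Fix an integer $q\le s$, and let $\mathcal U$ be the set of unit vectors supported on at most $q$ groups. For a set $M$ of groups and $v\in\mathbb R^n$, define
$$F_M(v)=\sup_{u\in\mathcal U}\ \max_{|N|\le s}\Big\{\sum_{g\in M\cup N}\big|\langle(Hu)_g,X_g^Tv\rangle\big|-|N|\frac Bs\Big\}.\tag{5}$$
Put $\alpha_0=\alpha/(4s)$. For the given $X$, let $\lambda$ and $\tau$ be the smallest numbers satisfying
$$\mathbb P\big(\max_g\|X_g^T\xi\|>\lambda\big)\le\alpha_0,\qquad\max_{|M|\le s}\mathbb P\big(F_M(\xi)>\tau\big)\le\alpha_0 .$$
We measure bias by the seminorm
$$\|h\|_*=\max_{|C|\le q}\Big(\sum_{g\in C}\|P_gX_{-g}h_{-g}\|^2\Big)^{1/2}.$$

> **Algorithm 1.** The inputs are $s,q,\alpha$ and $\nu>0$. The g$k$ rule also takes $k\le q$. The gF rule also takes $\gamma$ and a target size $A>0$.
>
> 1. Draw $W\sim N(0,I_n)$. Set $y^{(1)}=y-\nu W$ and $y^{(2)}=y+W/\nu$. These are independent, with noise variances $\sigma_1^2=1+\nu^2$ and $\sigma_2^2=1+\nu^{-2}$.
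> 2. Let $\mathcal C$ consist of the $b\in\Theta_s$ for which $v=(y^{(1)}-Xb)/\sigma_1$ satisfies $\max_g\|X_g^Tv\|\le\lambda$ and $F_{\operatorname{supp}b}(v)\le\tau$.
> 3. Choose $\hat b\in\Theta_s$ to minimize $\hat\rho=\sup_{b\in\mathcal C}\|b-\hat b\|_*$, to within an additive error $B/s$. If $\mathcal C$ is empty or $\hat\rho=\infty$, select nothing.
> 4. For the g$k$ rule, let $D$ contain the $\min\{3s,m\}$ groups with the largest values of $Y_g=\|P_g(y^{(1)}-X_{-g}\hat b_{-g})\|/\sigma_1$. For the gF rule, let $D$ contain all groups.
> 5. For $g\in D$, set $Z_g=\|P_g(y^{(2)}-X_{-g}\hat b_{-g})\|^2/\sigma_2^2$. Let $\underline\mu_g$ be the smallest $\mu\ge0$ such that $Z_g$ is at most the $(1-\alpha_0/|D|)$-quantile of $\chi_l^2$ with noncentrality $\mu^2/\sigma_2^2$.
> 6. **g$k$ rule.** Return $\{g\in D:\underline\mu_g>\hat\rho/\sqrt k\}$.
> 7. **gF rule.** Form $\tilde S$ by including each group independently with probability
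> $$p_g=\min\{\underline\mu_g^2/A^2,1\}\,\mathbb 1\{\underline\mu_g>\hat\rho/\sqrt q\}.$$
> With $v_0=\hat\rho^2/A^2$, return $\tilde S$ if $\gamma|\tilde S|\ge v_0+2\sqrt{v_0/\alpha}$. Otherwise select nothing.

Write $e_g=P_gX_{-g}(\beta-\hat b)_{-g}$ and $\mu_g=\|X_g\beta_g+e_g\|$. Given $y^{(1)}$, the statistic $Z_g$ is $\chi_l^2$ with noncentrality $\mu_g^2/\sigma_2^2$.

**Theorem 1.** For every design with groups of rank $l$, the g$k$ rule is g$k$-FWER valid and the gF rule is gFDP valid over $\Theta_s$.

*Proof.* With probability at least $1-2\alpha_0$ we have $\beta\in\mathcal C$, and then
$$\sum_{g\in C}\|e_g\|^2\le\hat\rho^2\qquad\text{whenever }|C|\le q.\tag{6}$$
The set $D$ depends only on $y^{(1)}$. Hence, except with further probability $\alpha_0$, we have $\underline\mu_g\le\mu_g$ throughout $D$. A null group has $\mu_g=\|e_g\|$. On these events, every collection of at most $q$ null groups in $D$ therefore satisfies $\sum\underline\mu_g^2\le\hat\rho^2$. This excludes $k$ false selections by the g$k$ rule.

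The same inequality shows that fewer than $q$ null groups have $p_g>0$, and then that their probabilities sum to at most $v_0$. By Chebyshev's inequality, $\tilde S$ contains more than $v_0+2\sqrt{v_0/\alpha}$ null groups with conditional probability at most $\alpha/4$. The total failure probability is at most $3\alpha_0+\alpha/4\le\alpha$. ∎

**Lemma 3.** Let $x=\log(|D|/\alpha_0)$. With probability at least $1-\alpha_0$, all $g\in D$ satisfy
$$\underline\mu_g\ge\mu_g-8\sigma_2\{(lx)^{1/4}+\sqrt x\}.$$

*Proof.* Put $\Lambda=\mu_g^2/\sigma_2^2$ and $\underline\Lambda=\underline\mu_g^2/\sigma_2^2$. By Lemma 1(b) and the definition of $\underline\mu_g$, with the stated probability,
$$l+\Lambda-2\sqrt{(l+2\Lambda)x}\le Z_g\le l+\underline\Lambda+2\sqrt{(l+2\underline\Lambda)x}+2x$$
for all $g\in D$. If $\underline\Lambda<\Lambda$, this gives $\Lambda-\underline\Lambda\le4\sqrt{lx}+6\sqrt{\Lambda x}+2x$. The claim is trivial when $\sqrt\Lambda\le(lx)^{1/4}+\sqrt x$. Otherwise it follows from $\sqrt\Lambda-\sqrt{\underline\Lambda}\le(\Lambda-\underline\Lambda)/\sqrt\Lambda$. ∎

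### 4.2 The Bias Radius under Gaussian Design

**Lemma 4.** Assume (A) and $q\omega=o(s)$. There are sets $\mathcal G_n$ of designs, with probability tending to one, on which (3) holds and, uniformly, $\lambda=O(\sqrt{\omega L})$ and $\tau=o(B)$.

*Proof.* On (3), the bound on $\lambda$ follows from Lemma 1(b) and a union bound. Together with (4), it gives
$$\delta\lambda\sqrt q=o(B),\qquad\delta^2\lambda\sqrt s=o(B).\tag{7}$$

*Step 1: $F_\emptyset(\xi)=o_P(B)$ jointly in $(X,\xi)$.* Let $u$ be a unit vector supported on a set $C$ of $q$ groups. Let $\xi_C^\perp$ be the residual of $\xi$ after projection onto the span of $X_C$.

Suppose that (3) holds and $\max_g\|X_g^T\xi\|\le\lambda$. By Cauchy–Schwarz, the groups in $N\cap C$ contribute at most $\delta\lambda\sqrt q$ to the sum in (5). For $N$ disjoint from $C$, replacing $\xi$ by $\xi_C^\perp$ changes the sum by at most
$$\delta\,\|X_N^TX_C(X_C^TX_C)^{-1}X_C^T\xi\|\le2\delta^2\lambda\sqrt q.$$
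Both errors are $o(B)$.

Now fix $C$, $u$, a set $N$ of $j\le s$ groups disjoint from $C$, and a sign for each group in $N$. The vectors $Xu$ and $\xi_C^\perp$ are orthogonal. Conditionally on $X_C$ and $\xi$ only,
$$\sum_{g\in N}\pm\langle X_g^TXu,X_g^T\xi_C^\perp\rangle=\frac{\|Xu\|\,\|\xi_C^\perp\|}{n}\sum_{i=1}^{jl}U_iU_i',\tag{8}$$
where all $U_i,U_i'$ are independent standard normal variables. We have $\mathbb Ee^{\theta U_iU_i'}=(1-\theta^2)^{-1/2}$. For $\theta=\sqrt{\zeta/(\zeta+l)}$, definition (1) gives
$$\theta\psi=\zeta,\qquad-\tfrac l2\log(1-\theta^2)=\zeta-L.$$
Thus, for fixed $\eta\in(0,1)$,
$$\mathbb P\Big(\sum_{i\le jl}U_iU_i'>(j+\eta s)\psi\Big)\le m^{-j}e^{-\eta sL}.$$

Take a union bound over $N$, the signs, $C$, and an $\eta$-net for $u$. Since $\sum_j\binom mj2^jm^{-j}\le e^2$, the total probability is at most
$$e^2m^q(3/\eta)^{ql}e^{-\eta sL}\to0 .$$
The left side of (8) is linear in $u$, so passing from the net to the sphere costs a factor $(1-\eta)^{-1}$. With probability tending to one, $\|Xu\|\,\|\xi_C^\perp\|\le(1+\eta)\sqrt n$ for all $C$ and $u$. Hence (8) is always at most $\frac{1+\eta}{1-\eta}(j+\eta s)B/s$. As $\eta$ is arbitrary, Step 1 follows.

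*Step 2: uniformity in $M$.* By Step 1, the median of $F_\emptyset(\xi)$ given $X$ is $o_P(B)$. Moreover, $F_M\le F_\emptyset+G_M$, where
$$G_M(v)=\sup_{u\in\mathcal U}\sum_{g\in M}|\langle(Hu)_g,X_g^Tv\rangle|.$$
Fix $X$ satisfying (3) and $|M|\le s$. Each vector $\sum_{g\in M}\pm X_g(Hu)_g$ has norm at most $2\delta$. A $1/2$-net bounds $G_M(\xi)$ by twice a maximum of at most $m^q5^{ql}2^s$ centered Gaussian variables, each with standard deviation at most $2\delta$. Therefore
$$\mathbb E[G_M(\xi)\mid X]=O\big(\delta\sqrt{q\omega L+s}\big)=o(B),$$
uniformly in $M$. Both $F_\emptyset$ and $G_M$ are $2\delta$-Lipschitz. By Gaussian concentration, passing to their $(1-\alpha_0/2)$-quantiles adds $O(\delta\sqrt{\log s})=o(B)$. ∎

**Theorem 2.** Assume (A) and $q\omega=o(s)$. Uniformly over $X\in\mathcal G_n$ and all responses for which $\mathcal C$ is nonempty,
$$\hat\rho\le(1+o(1))\,\sigma_1B .$$

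*Proof.* By rescaling, take $\sigma_1=1$. For $b\in\mathcal C$, put $R(b)=X^T(y^{(1)}-Xb)$.

Let $b,b'\in\mathcal C$ and $h=b-b'$. Every block of $X^TXh=R(b')-R(b)$ has norm at most $2\lambda$. Since $h$ has at most $2s$ nonzero groups, (3) gives $\|h\|\le4\lambda\sqrt s$ for large $n$. Also,
$$h=R(b')-R(b)-(X^TX-\mathrm{Id})h.$$
Let $w=Hu$ with $u\in\mathcal U$, and let $N\subseteq\operatorname{supp}b$. Apply (5) to the first two terms, and Cauchy–Schwarz and (3) to the third. This yields
$$\sum_{g\in N}|\langle w_g,b_g-b_g'\rangle|\le|N\setminus\operatorname{supp}b'|\,\frac Bs+\tau',\tag{9}$$
where $\tau'=2\tau+4\delta^2\lambda\sqrt s=o(B)$ by Lemma 4 and (7).

We next build a center from the groups that the members of $\mathcal C$ nearly all share. Fix $\eta>0$, choose $b^1\in\mathcal C$, and start with $M=\operatorname{supp}b^1$. As long as some $b\in\mathcal C$ has $|M\setminus\operatorname{supp}b|>\eta s$, append $b$ to the list and replace $M$ by $M\cap\operatorname{supp}b$. This ends with a list $b^1,\dots,b^{j_0}$, where $j_0\le1+1/\eta$. Let $\bar b$ equal $b^1$ on $M$ and zero elsewhere.

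For any $b\in\mathcal C$ with support $S$, split $\langle w,b-\bar b\rangle$ into three sums.

- On $S\cap M$, apply (9) to $(b,b^1)$. The bound is $\tau'$.
- On $M\setminus S$, apply (9) to $(b^1,b)$. The bound is $\eta B+\tau'$.
- Partition $S\setminus M$ into sets $N_j$ with $N_j\cap\operatorname{supp}b^j=\emptyset$, and apply (9) to each $(b,b^j)$. The total bound is $B+j_0\tau'$.

Taking the supremum over $u$ gives
$$\max_{|C|\le q}\|(H(b-\bar b))_C\|\le(1+\eta)B+(j_0+2)\tau'.$$
Finally, $(Hh)_g=X_g^TX_{-g}h_{-g}$ and $\|P_gv\|\le(1-\delta)^{-1/2}\|X_g^Tv\|$. Thus $\|b-\bar b\|_*\le(1+\eta+o(1))B$ for all $b\in\mathcal C$, and $\eta$ is arbitrary. ∎

**Remark 1.** Applying Cauchy–Schwarz directly to the estimation error gives bias of order $s(l+L)/\sqrt n$. Constraint (5) reduces this by a factor of order $\sqrt\omega$. Inequality (9) alone bounds the diameter of $\mathcal C$ by $(2+o(1))B$, and the choice of center gives the radius $B$.

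### 4.3 Imitation by Weak Groups

**Theorem 3.** Assume (A). Fix $\varepsilon\in(0,1)$ and a set $Q$ of $r=o(s)$ groups. There is a variance $\varsigma^2$ with the following property. For every fixed $v\in\mathbb R^n$ with $\|v\|\le(1-\varepsilon)B$, there is a prior $\pi_v$, depending on the columns outside $Q$, on vectors $h$ with at most $s-r$ nonzero groups, all outside $Q$. Given $X$, let $h\sim\pi_v$ and define:

- $\Delta_1$, the total variation distance between the law of $Xh+\xi$ and $N(v,\varsigma^2I_n)$;
- $\Delta_2$, the supremum of $\mathbb P(\hat S\cap\operatorname{supp}h\ne\emptyset)$ over rules that observe $Xh+\xi$ and select at most $s^2$ groups.

Then $\mathbb E_X(\Delta_1+\Delta_2)\to0$, uniformly in $v$.

*Proof.* Put
$$t=s-r,\qquad c^2=(1-\varepsilon)\zeta,\qquad\varsigma^2=1+\frac{tc^2}{n},\qquad a=\frac{\sqrt n\,\|v\|}{tc}.$$
For large $n$, (1) gives $a\le\sqrt{l+\zeta}$. Write $v=\|v\|f$, with $f$ a unit vector.

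*Step 1: the prior.* The vectors $w_g=\sqrt n\,X_g^Tf$, $g\notin Q$, are independent $N(0,I_l)$. Call $g$ *usable* if some unit vector $\vartheta_g\in\mathbb R^l$ satisfies $|\langle w_g,\vartheta_g\rangle-a|\le1/s$. Choose $\vartheta_g$ as a measurable function of $w_g$.

For $l\ge2$, it suffices that $\|w_g\|\ge a$. For $l=1$, it suffices that $a\le|w_g|\le a+1/s$, and the density of $|w_g|$ is decreasing. In both cases, Lemma 1(c) shows that $g$ is usable with probability at least $e^{-J(\zeta)-o(L)}$.

The number of usable groups is therefore binomial with mean at least $e^{\zeta/2-o(L)}$. Since $\log s=o(L)$, with probability tending to one we can form $t$ disjoint blocks of usable groups, each of size
$$n_0=\big\lceil e^{(1-\varepsilon/2)\zeta/2}\big\rceil .$$
If this fails, set $h=0$. Otherwise choose one group uniformly and independently from each block, and give it the coefficient $h_g=c\vartheta_g$.

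*Step 2: the component along $f$.* Every possible $h$ satisfies $|\langle f,Xh\rangle-\|v\||\le c/\sqrt n$. Replacing this component by exactly $v$ changes the joint law of $h$ and the observation by at most $c/\sqrt n\to0$ in total variation. We make this replacement from now on.

In $f^\perp$, a chosen group contributes $cG_g$, where $G_g=(I_n-ff^T)X_g\vartheta_g$. Given all the $w_g$, the vectors $G_g$ are independent $N(0,I_{n-1}/n)$.

*Step 3: one block.* Let $\varphi$ be the standard Gaussian density on $f^\perp$. Compare
$$p(z)=\frac1{n_0}\sum_{g\text{ in the block}}\varphi(z-cG_g)$$
with its expectation $\bar p$, the density of $N(0,(1+c^2/n)I_{n-1})$.

Put $\mathcal L(G,z)=\varphi(z-cG)/\bar p(z)$, and let $Z$ be $cG$ plus independent standard Gaussian noise. The random part of $\log\mathcal L(G,Z)$ is half a difference of two squared norms. Factoring it coordinatewise gives
$$\log\mathcal L(G,Z)\overset d=\frac{n-1}2\log\Big(1+\frac{c^2}n\Big)+\frac{c}{\sqrt{n+c^2}}\sum_{i=1}^{n-1}U_iU_i',$$
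with independent standard normal $U_i,U_i'$. The first term is at most $c^2/2$. The second has moment generating function at most $e^{\theta^2\zeta}$ for $0\le\theta\le1/2$. With $\kappa=c^2/2+\varepsilon\zeta/8$ and $\theta=\varepsilon/16$, we obtain
$$\mathbb P(\log\mathcal L(G,Z)>\kappa)\le e^{-\varepsilon^2\zeta/256},\qquad e^\kappa/n_0\le e^{-\varepsilon\zeta/8}.\tag{10}$$

Split each summand of $p/\bar p$ according to whether $\mathcal L\le e^\kappa$. Since $\mathbb E_G\mathcal L(G,z)=1$, the truncated summands have variance at most $e^\kappa$. Bounding the remaining summands in mean gives
$$\mathbb E\|p-\bar p\|_1\le\sqrt{e^\kappa/n_0}+2\,\mathbb P(\log\mathcal L(G,Z)>\kappa)\le3e^{-\varepsilon^2L/256}.$$

*Step 4: all blocks.* Replace the $t$ contributions, one at a time, by fresh $N(0,c^2I_{n-1}/n)$ vectors. Given $X$, the blocks are independent, and convolution does not increase total variation. The expected total cost is at most $3te^{-\varepsilon^2L/256}\to0$.

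The resulting law has mean $v$, variance $\varsigma^2$ on $f^\perp$, and variance one along $f$. Changing the last variance to $\varsigma^2$ costs $O(sL/n)\to0$. This proves the claim for $\Delta_1$.

For $\Delta_2$, reveal the choices in all blocks but one, and subtract their contributions. The probability that the rule includes the remaining chosen group while $\mathcal L\le e^\kappa$ is at most
$$\frac{e^\kappa}{n_0}\int\mathbb E\big[|\hat S|\,\big|\,z\big]\,\bar p(z)\,dz\le\frac{s^2e^\kappa}{n_0}.$$
The event $\mathcal L>e^\kappa$ does not depend on the rule. Summing over the blocks and using (10) completes the proof. ∎

We also need the obstruction that is already present under orthogonality.

**Lemma 5.** Assume (A) and $k,r\le s$. If $A\le(1-\varepsilon)A_0$ for a fixed $\varepsilon\in(0,1)$, then $\Pi_k(A)$ and $\Pi_F(A)$ are at most $\alpha+o_P(1)$.

*Proof.* For large $s$, a valid procedure selects at most $s^2$ groups with probability at least $1-\alpha$.

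Form $r$ blocks of $\lfloor m/r\rfloor$ groups, and choose one group uniformly from each. For each chosen group, take $X_g\beta_g$ uniform on the sphere of radius $(1-\varepsilon/2)A_0$ in the span of $X_g$. On (3), $\|\beta_g\|\ge A$ for large $n$.

Fix a block and condition on the coefficients in the others. Consider the tests $\phi_g=\mathbb 1\{g\in\hat S,\ |\hat S|\le s^2\}$ for $g$ in this block. When the block has no signal, their rejection probabilities sum to at most $s^2$. All but a fraction $1/s$ of these probabilities are therefore at most $s^3/\lfloor m/r\rfloor=e^{-L+o(L)}$.

By Lemma 1(c) and the convexity of $J$, this is less than $\mathbb P(\chi_l^2\ge l+(1-\varepsilon/2)A_0^2)$. The likelihood ratio of the spherical alternative is increasing in the group's chi-square statistic. By the Neyman–Pearson lemma, each such $\phi_g$ has power at most
$$\mathbb P\Big(\chi_l^2\big((1-\varepsilon/2)^2A_0^2\big)\ge l+(1-\varepsilon/2)A_0^2\Big).$$
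This tends to zero by Chebyshev's inequality, since $l+A_0^2=o(A_0^4)$. The average power is thus at most $\alpha+1/s+o(1)$. ∎

### 4.4 The Threshold for g$k$-FWER Control

In this subsection and the next, $r\omega=o(s)$ and $q=\lceil\sqrt{rs/\omega}\rceil$. Thus $r=o(q)$ and $q\omega=o(s)$.

For a set $T$ of groups, let $\mathbf 1_T$ have a one in the first coordinate of each group in $T$ and zeros elsewhere. Then $\|X\mathbf 1_T\|/\sqrt{|T|}$ has the law of $\chi_n/\sqrt n$, which tends to one in probability.

**Theorem 4.** Assume (A), $r\omega=o(s)$ and $k\sqrt\omega=o(r)$. Define
$$A_k=\max\Big\{A_0,\ \frac{B}{\sqrt k}\Big\},$$
and fix $\varepsilon\in(0,1)$.

(a) If $A\ge(1+\varepsilon)A_k$, then $\Pi_k(A)\to1$ in probability. The g$k$ rule with $\nu=(\log s/L)^{1/8}$ attains this limit.

(b) If $A\le(1-\varepsilon)A_k$, then $\Pi_k(A)\le\alpha+\dfrac{1-\alpha}{1+\varepsilon}+o_P(1)$.

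*Proof.* (a) Fix $X\in\mathcal G_n$. All estimates below are uniform in $X$, $\beta$ and $Q$. With probability tending to one, (6) holds and $\hat\rho\le(1+o(1))B$. Put
$$A'=\frac A{1+\varepsilon},\qquad t_0=\sqrt{l+A'^2},\qquad t_1=\sqrt{l+(1+\varepsilon)A'^2},\qquad d=\frac{t_1-t_0}2 .$$
Then $\varepsilon A'^2/(4t_1)\le d\le\varepsilon A'/4$. Since $B^2\le kA'^2$, (2) gives
$$\hat\rho^2/d^2=O\big(k(1+l/A_0^2)\big)=O(k\sqrt\omega)=o(r).$$
This is less than $q$, so (6) shows that $\mathcal E=\{g:\|e_g\|>d\}$ has $o(r)$ elements.

Let $Y_g^0$ be the statistic $Y_g$ computed with $\beta$ in place of $\hat b$, so that $|Y_g-Y_g^0|\le\|e_g\|$. By Lemma 1(a), the expected number of null groups with $Y_g^0>t_0$ is at most one. With probability tending to one, there are at most $s$ of them.

For $g\in Q$, the noncentrality of $(Y_g^0)^2$ is at least $(1-\delta)A^2/\sigma_1^2$, which exceeds $(1+2\varepsilon)A'^2$ for large $n$. Lemma 1(b) with $x=2\log s$, together with (2), shows that $Y_g^0>t_1$ for all $g\in Q$ with probability tending to one.

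On these events, at most $3s$ groups have $Y_g>t_0+d$, and every group in $Q\setminus\mathcal E$ is among them. Hence $Q\setminus\mathcal E\subseteq D$.

In Lemma 3 we have $x=O(\log s)$, so its error term is $O(\sigma_2(\log s/L)^{1/4}A_0)=o(A_0)$. With probability tending to one, every $g\in Q\setminus\mathcal E$ therefore satisfies
$$\underline\mu_g\ge(1-\delta)A-d-o(A_0)\ge\big(1+\tfrac{3\varepsilon}4-o(1)\big)A'>\hat\rho/\sqrt k,$$
and is selected.

(b) By Lemma 5 and passage to subsequences, it suffices to treat $A\le(1-\varepsilon)B/\sqrt k$. Put $K=\lfloor(1+\varepsilon)k\rfloor$. Then $A\sqrt K\le(1-\varepsilon/2)B$ and $(k-1)/K\le1/(1+\varepsilon)$.

Fix $Q$, condition on $X_Q$, and use Theorem 3 with $\varepsilon/3$. For each $T\subseteq Q$ of size $K$, compare the priors
$$\beta=A\mathbf 1_Q+h,\quad h\sim\pi_0,\qquad\text{and}\qquad\beta=A\mathbf 1_{Q\setminus T}+h,\quad h\sim\pi_{AX\mathbf 1_T}.$$
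The norm condition of Theorem 3 holds with probability tending to one for each $T$, and this probability does not depend on $T$. Both priors are supported on $\Theta_s$, and both response laws are close to $N(AX\mathbf 1_Q,\varsigma^2I_n)$. Their total variation distance, averaged over $T$, is $o_P(1)$.

Under the second prior, every group in $T$ is null. Every valid procedure therefore satisfies
$$\frac{\mathbb E|\hat S\cap T|}K\le\alpha+(1-\alpha)\frac{k-1}K .$$
Transfer this bound to the first prior and average over $T$. The left side becomes $\mathbb E|\hat S\cap Q|/r$, which bounds the power from above. ∎

**Remark 2.** We have $A_k=A_0$ exactly when $n\ge n^*$, where
$$n^*=\frac{s^2\psi^2}{kA_0^2}.\tag{11}$$
The conditions on $k$ and $r$ imply $\omega^2sL=o(n^*)$, so this transition lies within the range allowed by (A). If $n\le(1-\varepsilon)n^*$, no valid procedure attains the orthogonal threshold. In particular, no choice of penalty sequence enables g$k$-SLOPE to do so while remaining valid over $\Theta_s$.

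### 4.5 The Threshold for gFDP Control

Under gFDP control, the tolerated number of errors is comparable to the number of signals. Weak groups then matter in two ways: they can mask true signals, and they can imitate false ones.

**Theorem 5.** Assume (A), $r\to\infty$ and $r\omega=o(s)$. Define
$$A_F=\Big(1+\frac1{\sqrt\gamma}\Big)\frac B{\sqrt r},$$
and fix $\varepsilon\in(0,1)$.

(a) If $A\ge(1+\varepsilon)A_F$ and $A/A_0\to\infty$, then the gF rule with $\nu=(A_0/A)^{1/2}$ gives
$$\Pi_F(A)\ge\Big(1-\frac B{A\sqrt r}\Big)^2-o_P(1)\ge\frac1{(1+\sqrt\gamma)^2}-o_P(1).$$

(b) If $A\le(1-\varepsilon)A_F$, then $\Pi_F(A)\le\alpha+o_P(1)$.

*Proof.* (a) Fix $X\in\mathcal G_n$, and work on the events of (6) and Lemma 3. The error in Lemma 3 is $O(\sigma_2A_0)=o(A)$. Also $\hat\rho/\sqrt q=o(A)$, because $r=o(q)$. Hence, for $g\in Q$,
$$A\sqrt{p_g}+\|e_g\|\ge(1-o(1))A .$$
Put $x=B/(A\sqrt r)$. The triangle inequality in $\mathbb R^Q$, (6) and Theorem 2 give
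$$\sum_{g\in Q}p_g\ge r\{(1-x)^2-o(1)\}.$$
Since $r\to\infty$, the same lower bound holds for $|\tilde S\cap Q|$ with probability tending to one.

On the other hand, $v_0+2\sqrt{v_0/\alpha}\le r(x^2+o(1))$. The assumption on $A$ gives $\sqrt\gamma(1-x)-x\ge\sqrt\gamma\,\varepsilon/(1+\varepsilon)$. The rule therefore returns $\tilde S$ with probability tending to one. Finally, $1-x\ge1/(1+\sqrt\gamma)$.

(b) By monotonicity, we may assume that $(1+\varepsilon)\gamma<1$ and $A=(1-\varepsilon)A_F$. Put
$$A'=\frac{(1-\varepsilon)B}{\sqrt{\gamma r}},\qquad K=\lceil(1+\varepsilon)\gamma r\rceil .$$
For large $r$, both $(A-A')\sqrt r$ and $A'\sqrt K$ are at most $(1-\varepsilon/2)B$. Fix $Q$ and apply Theorem 3 with $\varepsilon/3$, as in the preceding proof. Consider the prior
$$\beta=A\mathbf 1_Q+h,\qquad h\sim\pi_{-(A-A')X\mathbf 1_Q},\tag{12}$$
and, for each $T\subseteq Q$ of size $K$, the prior
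$$\beta=A'\mathbf 1_{Q\setminus T}+h,\qquad h\sim\pi_{A'X\mathbf 1_T}.\tag{13}$$
On average over $T$, their response laws are within $o_P(1)$ of $P^*=N(A'X\mathbf 1_Q,\varsigma^2I_n)$ in total variation.

Under (13), a valid procedure has $V\le\gamma|\hat S|$ with probability at least $1-\alpha$. This event forces $|\hat S|\le s/(1-\gamma)\le s^2$. Except with further probability $\Delta_2$, every selected group outside $Q$ is then null, so that
$$|\hat S\cap T|+|\hat S\setminus Q|\le\gamma|\hat S\cap Q|+\gamma|\hat S\setminus Q|.$$
In particular, $|\hat S\cap T|\le\gamma|\hat S\cap Q|$. Transferring to $P^*$, with $T$ uniform and independent of the data, we obtain
$$P^*\big(|\hat S\cap T|>\gamma|\hat S\cap Q|\big)\le\alpha+o_P(1).$$

Given $|\hat S\cap Q|=j$, the count $|\hat S\cap T|$ is hypergeometric, with mean at least $(1+\varepsilon)\gamma j$ and variance at most $j$. It exceeds $\gamma j$ with probability tending to one, uniformly over $j\ge\sqrt r$. Hence $P^*(|\hat S\cap Q|\ge\sqrt r)\le\alpha+o_P(1)$. Transferring this bound to (12) proves the claim. ∎

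**Remark 3.** Power $\alpha$ is trivial, since a procedure may select everything with probability $\alpha$. When $A_F\gg A_0$ and $\alpha\le1/4$, the optimal power therefore jumps at $A_F$. For $\gamma=0.1$, it jumps from $\alpha$ to at least $0.577$.

**Remark 4.** The g$k$ rule becomes gFDP valid if its output is reported only when $\gamma|\hat S|\ge k-1$. In the setting of Theorem 4(a), this happens with probability tending to one. Together with Lemma 5, this shows that the gFDP threshold is $A_0$ whenever some $k$ allowed in Theorem 4 satisfies $B\le A_0\sqrt k$.

### 4.6 A Single Coefficient

For one coefficient, only one direction $u$ matters and the combinatorial search is unnecessary. Consider $\beta_{11}$, the first coordinate of $\beta_1$.

Let $\tilde b\in\Theta_s$ be a pilot estimate such that, for designs satisfying (3), $\|\tilde b-\beta\|=O(\sqrt{s\omega L})$ with probability tending to one, uniformly over $\Theta_s$. The group Lasso [22], truncated to its $s$ largest groups, is a polynomial-time example.

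Let $u_0$ be supported on group 1, where it equals the first column of $(X_1^TX_1)^{-1}$. Set $w=Hu_0/\|u_0\|$ and $z=\tilde b+X^T(y-X\tilde b)$. For fixed $\eta\in(0,1)$, define
$$\check b_g=z_g\,\mathbb 1\big\{|\langle w_g,z_g\rangle|>(1+\eta)B/s\big\},\qquad\hat\beta_{11}=u_0^TX^T(y-X\check b).$$

**Theorem 6.** Under (A), the following statements hold with probability tending to one over $X$.

(a) We have $\hat\beta_{11}-\beta_{11}=Z+\mathrm{Rem}$, where $Z\sim N(0,1+o(1))$ and
$$\inf_{\beta\in\Theta_s}\mathbb P_\beta\big(|\mathrm{Rem}|\le(1+2\eta)B\big)\to1 .$$

(b) For every estimator of $\beta_{11}$, there is a $\beta\in\Theta_s$ at which its absolute error is at least $(1-\eta)B$ with probability at least $1/2-o(1)$.

*Proof.* (a) Since $w_1=0$, we have $\check b_1=0$. The decomposition holds with $Z=u_0^TX^T\xi$ and $\mathrm{Rem}=\|u_0\|\langle w,\beta-\check b\rangle$. By (3), both $\|u_0\|$ and $\operatorname{Var}Z$ tend to one.

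Let $S=\operatorname{supp}\beta$. We have $z-\beta=X^T\xi+(X^TX-\mathrm{Id})(\beta-\tilde b)$. Lemma 4 with $q=1$, together with (3) and (4), shows that with probability tending to one,
$$\sum_{g\in N}|\langle w_g,z_g-\beta_g\rangle|\le|N\setminus S|\frac Bs+o(B)\qquad\text{for all }|N|\le s.\tag{14}$$

If $N$ consists of retained null groups, the left side is at least $(1+\eta)|N|B/s$. Hence there are only $o(s)$ retained null groups, and by (14) they contribute $o(B)$ in total. Each $g\in S$ contributes at most $(1+\eta)B/s+|\langle w_g,z_g-\beta_g\rangle|$. Applying (14) with $N=S$ proves (a).

(b) Let $a=(1-\eta)B$, and apply Theorem 3 with $Q=\{1\}$ and $\varepsilon=\eta/2$. The two priors
$$\beta=\pm a\mathbf 1_{\{1\}}+h,\qquad h\sim\pi_{\mp aX\mathbf 1_{\{1\}}},$$
give response laws within $o_P(1)$ of $N(0,\varsigma^2I_n)$. Their values of $\beta_{11}$ differ by $2a$. The two probabilities of an error of at least $a$ therefore sum to at least $1-o_P(1)$. ∎

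**Remark 5.** In our scaling, the parametric rate is $O(1)$. It is attained uniformly, with a standard normal limit, when $B\to0$, and is unattainable when $B\to\infty$. Since $B^2\asymp s^2(l+\log m)\log m/n$, the required sample size grows linearly in the size of large groups. The condition in [13] grows quadratically.

## 5 Numerical Values

Table 2 evaluates (1) and (11). Its entries are values of the asymptotic formulas, not simulation results. The constants depend on the group size only through $l/L$.

**Table 2.** Critical constants as functions of $l/L$.

| $l/L$ | $\psi/L$ | $A_0^2/L$ | $kn^*/(s^2L)$ |
|---|---|---|---|
| $\to0$ | $1$ | $2$ | $1/2$ |
| $1$ | $1.88$ | $3.51$ | $1.01$ |
| $4$ | $3.13$ | $5.43$ | $1.80$ |
| $16$ | $5.82$ | $9.39$ | $3.61$ |
| $\to\infty$ | $\sim\sqrt{2l/L}$ | $\sim2\sqrt{l/L}$ | $\sim\sqrt{l/L}$ |

For individual variables, and more generally for $l=o(\log m)$, the thresholds become
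$$A_k\sim\max\Big\{\sqrt{2\log m},\ \frac{s\log m}{\sqrt{nk}}\Big\},\qquad A_F\sim\Big(1+\frac1{\sqrt\gamma}\Big)\frac{s\log m}{\sqrt{nr}}.$$

## 6 Conclusion

Under condition (A), the cost of non-orthogonality for grouped selection is governed by the radius $B$. Weak groups can imitate mean shifts up to this radius, and the confidence set built from (5) limits the bias to the same radius. This gives the exact g$k$-FWER threshold, the exact gFDP threshold when bias dominates noise, and the optimal bias for one coefficient.

We assumed equal group sizes, a known noise level and a given sparsity bound. We have not determined the constants when $s$ is a fixed power of $m$, or the gFDP threshold between the regimes of Remarks 3 and 4. It also remains open whether a polynomial-time selection rule can attain these thresholds.
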